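# A Parameter-Expanded Algorithm that Fits High-Dimensional Logistic Regression with Gaussian Covariates in Polylogarithmically Many Least-Squares Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The EM, MM and Newton-Raphson algorithms fit a logistic regression through a sequence of weighted least-squares problems. The available global bounds on the length of such a sequence grow polynomially with the size of the data or of the coefficients, and the coefficients diverge as the data approach separation. In this article, we describe a reweighting algorithm with two expansion parameters and prove a polylogarithmic bound for it. We consider an unweighted, unpenalized fit without intercept. The covariates are centered Gaussian with arbitrary nonsingular covariance, $p/n$ is bounded away from 0 and 1, and the responses depend in any way on one linear combination of the covariates. For large $n$ and $\log(n/\varepsilon)\le n^{1/30}$, the algorithm solves $O(\log^{13}(n/\varepsilon))$ weighted least-squares problems and, with probability at least $1-n^{-10}$, comes within $\varepsilon$ of the supremum of the average log-likelihood. The bound does not depend on the signal strength or on the distance to the threshold at which the maximum likelihood estimate ceases to exist. For $\varepsilon\le 1/(2n)$, the algorithm also decides whether the estimate exists, and returns a separating hyperplane if it does not.

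## 1 Introduction

The Pólya-Gamma EM algorithm for logistic regression (Jaakkola and Jordan, 2000; Scott and Sun, 2013) is stable but often slow. Henderson and Ouyang (2023) proposed a parameter-expanded version, PX-ECME, which multiplies each EM update by the scalar that maximizes the observed likelihood. They compared its local rate with that of EM and reported roughly tenfold savings in several simulations. Their aim was a reweighting algorithm that is both dependable and fast.

Speed is hardest to guarantee near separation. With Gaussian covariates and $p$ proportional to $n$, the maximum likelihood estimate (MLE) exists on one side of a sharp threshold in $p/n$ and not on the other (Cover, 1965; Candès and Sur, 2020). Near the threshold its norm is large. Deciding whether it exists at all is a linear programming problem (Albert and Anderson, 1984).

The global guarantees known to us in this regime are polynomial. Interior-point methods need on the order of $\sqrt n\log(n/\varepsilon)$ linear solves (Nesterov and Nemirovskii, 1994). The method of Carmon et al. (2020) needs about $D^{2/3}$, where $D$ is the distance to the solution times the largest covariate norm. The finite-sample theory of Chardon, Lerasle and Mourtada (2024) gives sharp control of the curvature of the likelihood, but requires $n$ to exceed the threshold by a large constant factor.

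In this article, we show that polylogarithmically many solves suffice below, at and above the threshold. Our algorithm keeps two ingredients of PX-ECME: regression weights with heavy tails, and a one-dimensional likelihood search for the scale. It adds a second expansion parameter, which controls the scale of the residuals. With both scales held fixed, the heavy tails can be removed in polylogarithmically many steps.

The main difficulty is that the regression weights depend on the design matrix. We prove that, given the solution of a convex regression problem, the rest of a Gaussian design may be treated as freshly drawn at a polynomial cost in probability. No control of the distance to separation is needed for this.

Section 2 reviews EM and PX-ECME. Section 3 describes the algorithm and states the results. Section 4 relates them to interior-point methods and to high-dimensional asymptotics, and Section 5 discusses their limits. All proofs are in the appendices.

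## 2 Review of Pólya-Gamma EM and PX-ECME

Let $y_i\in\{0,1\}$ and $x_i\in\mathbb R^p$ for $i=1,\dots,n$. We work with the margins $z_i=(2y_i-1)x_i^T\beta$, which range over a subspace $\mathcal V$ of $\mathbb R^n$. The negative average log-likelihood is
$$
f(z)=\frac1n\sum_{i=1}^n\varphi(z_i),\qquad \varphi(s)=\log(1+e^{-s}).
$$
A vector $z\in\mathcal V$ *separates* the data if all its entries are positive. We write $\bar z$ for the mean of the entries of $z$.

The EM update of $z$ minimizes $\sum_i\{\omega(z_i)z_i'^2-z_i'\}$ over $z'\in\mathcal V$, where $\omega(s)=\tanh(s/2)/(2s)$. PX-ECME then minimizes $f$ over multiples of the result.

If the MLE has margins $\hat z$, the local rate $r_{EM}$ of EM satisfies
$$
1-r_{EM}=\min_{z\in\mathcal V\setminus\{0\}}\frac{\sum_i\varphi''(\hat z_i)z_i^2}{\sum_i\omega(\hat z_i)z_i^2}.
$$
Taking $z=\hat z$ gives $1-r_{EM}\le 1/(M-1)$ whenever $M=n^{-1}\sum_i|\hat z_i|>1$. Thus EM becomes arbitrarily slow as the estimate grows, and the scale is one of its slow directions.

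## 3 A Two-Parameter Expansion for Logistic Regression

Given a target accuracy $\varepsilon\in(0,1)$, set
$$
L=\log(n/\varepsilon),\qquad R=e^{40L},\qquad \delta=e^{-100L}.
$$

### 3.1 A family of heavy-tailed weights

Let $T(s)=\frac12-\frac1\pi\arctan s$ be the Cauchy tail function, and define
$$
\Theta_\mu(s)=\begin{cases}\dfrac{1-\mu}{1+e^{s}}+\mu\,T(s), & 0<\mu\le1,\\[2mm] T(s/\mu), & \mu\ge1.\end{cases}
$$
Let $\varphi_\mu$ be the convex loss with $\varphi_\mu(0)=\log2$ and $\varphi_\mu'=-\Theta_\mu$. Put $f_\mu(z)=n^{-1}\sum_i\varphi_\mu(z_i)$.

The weight function $w_\mu=\varphi_\mu''$ has polynomial tails. For large $\mu$ it is nearly constant over a long interval. For $\mu\le1$ we have $|\varphi_\mu(s)-\varphi(s)|\le\mu|s|$.

### 3.2 The expanded problem

For $A>0$ and $0<B<1$, consider the problem
$$
\text{minimize }\ f_\mu(z-b\mathbf 1)-Bb\quad\text{over } z\in\mathcal V,\ \bar z=A,\ b\in\mathbb R. \tag{1}
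$$
Here $A$ fixes the scale of the coefficients. The working parameter $b$ shifts all margins, and its null value is $0$. We use the term "expansion" more loosely than Liu, Rubin and Wu (1998), because $b$ changes the observed-data model and must eventually be returned to $0$.

The vector $\zeta=z-b\mathbf 1$ ranges over an affine space $\mathcal T_A$, and $b=A-\bar\zeta$. In this variable the objective is $f_\mu(\zeta)+B\bar\zeta-AB$, which is strictly convex and coercive. With residuals $\theta_i=\Theta_\mu(\zeta_i)$, its unique minimizer is characterized by
$$
\bar\theta=B,\qquad q:=\theta-a\mathbf 1\perp\mathcal V\quad\text{for some } a\in\mathbb R. \tag{2}
$$
So $B$ fixes the scale of the residuals.

### 3.3 Description of the algorithm

Algorithm 1 follows the solution of (1) from $\mu=1/\delta$ down to $\mu=\delta$. Let $u$ be the projection of $\mathbf 1$ on $\mathcal V$, rescaled so that $\bar u=1$. Up to scale, $u$ is the first EM iterate from zero.

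> **Algorithm 1** (expanded problem, for given $A$ and $B$).
>
> 1. Set $\zeta=A(u-\mathbf 1)+\Theta_{1/\delta}^{-1}(B)\mathbf 1$.
> 2. Decrease $\log\mu$ from $100L$ to $-100L$ in $\lceil200L^{10}\rceil$ equal steps. After each step:
>    - Set $\omega_i=w_\mu(\zeta_i)$ and $\varrho_i=L^{-2}\sqrt{\mu/\omega_i}$. Let $\tilde\Theta_i$ equal $\Theta_\mu$ on $[\zeta_i-\varrho_i,\zeta_i+\varrho_i]$, and continue it by tangent lines outside this interval.
>    - With $\omega_i$ and $\tilde\Theta_i$ fixed, repeat $\lceil2\log n\rceil$ times the MM update
>    $$\zeta\leftarrow\arg\min_{\zeta'\in\mathcal T_A}\sum_i\Big[\omega_i(\zeta_i'-\zeta_i)^2+\{B-\tilde\Theta_i(\zeta_i)\}(\zeta_i'-\zeta_i)\Big].$$
> 3. Return $b=A-\bar\zeta$ and $z=\zeta+b\mathbf 1$.

Like an EM step, each update is a weighted least-squares problem with $p$ free parameters. Algorithm 2 chooses $A$ and $B$ by one-dimensional searches.

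> **Algorithm 2** (logistic regression).
>
> 1. *For a given $A$, define $z(A)$ as follows.* Run Algorithm 1 with $B=\delta$ and with $B=1-\delta$.
>    - If the first run has $b\ge0$, take its $z$. Failing that, if the second has $b\le0$, take its $z$.
>    - Otherwise bisect in $B$, keeping one run with $b<0$ and one with $b\ge0$, until their values of $B$ are within $\delta$. Take the convex combination of the two runs that has $b=0$.
> 2. *Search over $A$.* Start from the interval $[\varepsilon,R]$. Evaluate $f_\delta(z(A))$ at its two trisection points, and discard the outer third next to the larger value. Repeat until the interval has length at most $\delta$.
> 3. Among $0$ and the computed vectors $z(A)$, return the one with the smallest $f$.

### 3.4 Number of iterations

**Assumption G.** For a fixed $\kappa\in(0,1/2)$, we have $\kappa\le p/n\le1-\kappa$. The pairs $(x_i,y_i)$ are independent, $x_i\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and $P(y_i=1\mid x_i)=H(x_i^T\beta_0)$ for some vector $\beta_0$ and some measurable $H:\mathbb R\to[0,1]$.

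The algorithm does not know $\Sigma$, $\beta_0$ or $H$, and all three may depend on $n$. The assumption covers the logistic model at every signal strength, misspecified links, noiseless labels and pure noise. Arithmetic is taken to be exact.

**Theorem 1.** *Suppose Assumption G holds, $n\ge n_0(\kappa)$, and $L\le n^{1/30}$. Algorithm 2 solves $O(L^{13})$ weighted least-squares problems. With probability at least $1-n^{-10}$, its output satisfies*
$$
f(z)\le\inf_{\mathcal V}f+\varepsilon .
$$
*If $\varepsilon\le1/(2n)$, then on the same event the output separates the data if and only if the MLE does not exist.*

Theorem 1 rests on a bound for the speed of every coordinate of the solution of (1).

**Theorem 2.** *Under the assumptions of Theorem 1, there are constants $c,C>0$ depending only on $\kappa$, and an event $\Omega_0$ with $P(\Omega_0^c)\le3n^{-11}$, such that the following holds. For each fixed $A\in[\varepsilon,R]$, $B\in[\delta,1-\delta]$ and $\mu\in[\delta,1/\delta]\setminus\{1\}$, the solution of (1) satisfies*
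$$
P\Big(\Omega_0\cap\Big\{\max_i\sqrt{w_\mu(\zeta_i)/\mu}\ \Big|\frac{d\zeta_i}{d\log\mu}\Big|>CL^6\Big\}\Big)\le e^{-cL^2}.
$$

The usual deterministic argument bounds this maximum by $C\sqrt n$. The improvement comes from a general fact about convex minimization over a random subspace.

**Proposition 1.** *Let $\mathcal U$ be a uniformly distributed $d$-dimensional subspace of an $N$-dimensional Euclidean space, where $\kappa/2\le d/N\le1-\kappa/2$ and $N\ge N_0(\kappa)$. Let $\Phi$ be a nonrandom $C^2$ function with $\nabla\Phi(0)\ne0$ and $K^{-1}I\preceq\nabla^2\Phi\preceq KI$, where $K\ge N$. Put $\xi=\arg\min_{\mathcal U}\Phi$ and $\eta=\nabla\Phi(\xi)$.*

*(a) Given $\xi$, let $\mathcal U^*$ be uniform among the $d$-dimensional subspaces that contain $\xi$ and are orthogonal to $\eta$. For every Borel set $E$,*
$$
P\{(\xi,\mathcal U)\in E\}\le d\,P\{(\xi,\mathcal U^*)\in E\}^{1/2}.
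$$

*(b) For each $h>0$, let $\mathcal A_h$ be a nonrandom set of unit vectors with uniform measure at least $1-\alpha$. With probability at least $1-K^C(\alpha+e^{-\sqrt N})$, there is an $h>0$ such that:*

- *$c|\xi|\le h|\eta|\le C|\xi|$;*
- *the unit vector in the direction of $\xi+h\eta$ is within $1/N$ of $\mathcal A_h$;*
- *if $\Phi$ is quadratic with Hessian $W$, then $|\operatorname{tr}\{hW(I+hW)^{-1}\}-d|\le N^{3/4}$.*

The condition number enters only as a polynomial factor in a probability. Gaussian tail bounds absorb this factor at logarithmic cost.

## 4 Connections to Other Methods

### 4.1 Interior-point methods

The Cauchy component of $\varphi_\mu$ behaves like a logarithmic barrier in the tails, so Algorithm 1 resembles a central-path method. Continuing a loss quadratically outside a box around the previous solution is a device from Bubeck et al. (2018). The variable $b$ resembles the free margin of the $\nu$-support vector machine (Schölkopf et al., 2000).

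For $H\equiv1/2$, Theorem 1 solves Cover's random system of linear inequalities with polylogarithmically many linear solves, including at the critical size $n=2p$. Mizuno, Todd and Ye (1993) argued for behavior of this kind heuristically, by assuming that the relevant subspace is random at each iteration. The rigorous average-case bounds known to us, such as that of Anstreicher et al. (1999), are polynomial. Proposition 1(a) is a provable substitute for that assumption.

### 4.2 High-dimensional asymptotics

Suitable combinations of fitted values and residuals are known to be asymptotically Gaussian in high-dimensional regression (El Karoui et al., 2013; Sur and Candès, 2019). Proposition 1(b) is a one-sided, finite-sample form of this fact that tolerates very poor conditioning. Its proof is a change of variables of Kac-Rice type. Such formulas were applied to empirical risks by Maillard, Ben Arous and Biroli (2020).

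## 5 Discussion

With Gaussian covariates in the proportional regime, polylogarithmically many weighted least-squares steps suffice to fit a logistic regression, however close the data are to separation. The proof shows what the two expansion parameters do. Conditioning on the solution fixes the design along the margins $z$ and the residuals $q$, and randomness gives no control in these two directions. Holding $A$ and $B$ fixed supplies that control.

The theorem concerns Algorithm 2, and makes no claim about PX-ECME itself. The exponent 13 and the constants are far too large to recommend the stated tuning in practice, and we report no simulations. An intercept, observation weights, penalties, non-Gaussian covariates and $p/n\to0$ are not covered.

## Appendix A: Notation and the Weight Functions

Constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $\kappa$. Throughout, $n$ is large, so $L\ge\log n$ is large too.

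On $\mathbb R^n$, the dot product and $|\cdot|$ are Euclidean. We also use the normalized quantities
$$
\langle x,x'\rangle=\frac{x\cdot x'}{n},\qquad \|x\|=\frac{|x|}{\sqrt n},\qquad \|x\|_1=\frac1n\sum_i|x_i|.
$$
We write $P_n(\cdot)$ for the fraction of indices with a given property. Juxtaposed vectors are multiplied entrywise, and scalars are identified with constant vectors.

**Lemma 1.** *Let $t=\log\mu$, $w=w_\mu(s)$, $w'=\partial_sw$ and $r=\partial_t\Theta_\mu(s)$. For $\mu\in[\delta,1/\delta]\setminus\{1\}$,*
$$
|r|\lesssim\sqrt{\mu w},\qquad|\partial_tw|\lesssim w,\qquad|w'|\lesssim\frac{Lw^{3/2}}{\sqrt\mu},\qquad|w'|\min(\Theta_\mu,1-\Theta_\mu)\lesssim Lw^2 .
$$

*Proof.* For $\mu>1$, we have $w=\mu/\{\pi(\mu^2+s^2)\}$, $r=sw$ and $|\partial_tw|\le w$. Also $|w'|/w\lesssim\sqrt{w/\mu}$ and $\min(\Theta_\mu,1-\Theta_\mu)\lesssim\sqrt{\mu w}$. All four bounds follow.

For $\mu<1$, write $w=w_0+w_1$ with $w_0=(1-\mu)\varphi''$ and $w_1=\mu/\{\pi(1+s^2)\}$. Then
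$$
|r|\lesssim\mu(1+s^2)^{-1/2}\lesssim\sqrt{\mu w_1},\qquad|\partial_tw|\lesssim w_1,\qquad|w_1'|\lesssim w_1^{3/2}/\sqrt\mu,\qquad|w_0'|\le w_0 .
$$
If $|s|\le200L$, then $\sqrt{w/\mu}\gtrsim1/L$. Otherwise $w_0\le\mu e^{-|s|/2}\lesssim w_1^{3/2}/\sqrt\mu$. This gives the third bound. The fourth follows from the third, from $|w'|\le w$, and from $\min(\Theta_\mu,1-\Theta_\mu)\lesssim w+\sqrt{\mu w}$. ∎

## Appendix B: Proof of Proposition 1

Let $\mathcal U$ be the column space of an $N\times d$ standard Gaussian matrix $G$. Take an independent $\nu\sim N(0,\sigma^2I_d)$, and let $\vartheta$ minimize $\Phi(G\vartheta)-\nu^T\vartheta$. Write $\xi_\sigma=G\vartheta$, and let $\eta_\sigma$ and $W$ be the gradient and Hessian of $\Phi$ there.

For $G$ of full rank, the map $\vartheta\mapsto G^T\nabla\Phi(G\vartheta)$ is a diffeomorphism of $\mathbb R^d$. Hence $(G,\vartheta)$ has density
$$
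\mathsf n_1(G)\,\mathsf n_\sigma(G^T\eta_\sigma)\det(G^TWG), \tag{3}
$$
where $\mathsf n_\sigma$ denotes a product of $N(0,\sigma^2)$ densities.

In an orthonormal basis beginning with $\vartheta/|\vartheta|$, write $G=[\xi_\sigma/|\vartheta|,\,G']$. Then
$$
\det(G^TWG)=\frac{\xi_\sigma^TW\xi_\sigma}{|\vartheta|^2}\,D,\qquad D=\det(G'^TW'G'),\qquad W'=W-\frac{W\xi_\sigma\xi_\sigma^TW}{\xi_\sigma^TW\xi_\sigma}.
$$
Let $Q_\sigma$ be the law under which the columns of $G'$ are independent $N(0,S)$, with $S=I-\eta_\sigma\eta_\sigma^T/(|\eta_\sigma|^2+\sigma^2)$. The factor $\mathsf n_1(G')\mathsf n_\sigma(G'^T\eta_\sigma)$ equals $\{2\pi(|\eta_\sigma|^2+\sigma^2)\}^{-(d-1)/2}$ times the density of $Q_\sigma$. So, given $(\vartheta,\xi_\sigma)$, the matrix $G'$ has density $D/E_{Q_\sigma}D$ with respect to $Q_\sigma$.

Diagonalize $S^{1/2}W'S^{1/2}$ and apply the Cauchy-Binet formula. Under $Q_\sigma$, this writes $D$ as a nonnegative combination of squared determinants of $k\times k$ standard Gaussian matrices, with $k=d-1$. Each squared determinant is distributed as a product of independent $\chi^2_1,\dots,\chi^2_k$ variables, so it has mean $k!$ and second moment $k!(k+2)!/2$. Minkowski's inequality and monotonicity of eigenvalues give
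$$
(E_{Q_\sigma}D^2)^{1/2}\le d\,E_{Q_\sigma}D,\qquad E_{Q_\sigma}D\le(d-1)!\,e_{d-1}(W). \tag{4}
$$
Here $e_{d-1}$ is the elementary symmetric polynomial of the eigenvalues.

**Part (a).** For bounded continuous $F\ge0$, (4) and the Cauchy-Schwarz inequality give
$$
EF(\xi_\sigma,\mathcal U)\le d\,\{E\,E_{Q_\sigma}F(\xi_\sigma,\operatorname{span}(\xi_\sigma,G'))^2\}^{1/2}.
$$
Let $\sigma\to0$. Almost surely $\xi_\sigma\to\xi\ne0$ and $\eta_\sigma\to\eta\ne0$, so $S$ tends to the projection onto $\eta^\perp$. Therefore $EF(\xi,\mathcal U)\le d\{EF(\xi,\mathcal U^*)^2\}^{1/2}$. Regularity of finite Borel measures extends this to indicators.

**Part (b).** Replacing $\Phi(x)$ by $\Phi(sx)/s^2$, we may assume $|\nabla\Phi(0)|=1$. Let $\xi^\circ$ be the unconstrained minimizer, so that $|\xi^\circ|\ge1/K$. Then
$$
|\xi|\ge|\Pi_{\mathcal U}\nabla\Phi(0)|/K,\qquad|\eta|\ge\operatorname{dist}(\xi^\circ,\mathcal U)/K .
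$$
Take $\sigma=K^{-10}$. Outside an event of probability $e^{-cN}$, the norms $|\xi|$ and $|\eta|$ lie in $[K^{-3},K^3]$, the singular values of $G$ exceed 1, and $|\nu|\le2\sigma\sqrt N$. Strong convexity then shows that $\xi_\sigma$ and $\eta_\sigma$ approximate $\xi$ and $\eta$ with relative error at most $N^{-2}$.

Choose $h$ in the grid $\{e^{j/N}:j\in\mathbb Z\}\cap[K^{-7},K^7]$ so that $h|\eta|/|\xi|$ is within a factor $e^{1/N}$ of $\sqrt{d/(N-d)}$. Since $\xi\perp\eta$, the vector $m=\xi_\sigma+h\eta_\sigma$ satisfies
$$
\frac{|\xi_\sigma|^2}{|m|^2}=\frac{N-d}N+O(N^{-1}),\qquad\frac{|h\eta_\sigma|^2}{|m|^2}=\frac dN+O(N^{-1}),\qquad|m|\le K^C. \tag{5}
$$

Now fix a grid value $h$. We bound the density of $\xi_\sigma$ on the set (5). In (3), integrate out $G'$ using (4), and bound the remaining one-dimensional factor of $\mathsf n_\sigma$ by $(2\pi\sigma^2)^{-1/2}$. Then integrate out $\vartheta$ using
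$$
\int_{\mathbb R^d}\frac{e^{-|\xi_\sigma|^2/(2|\vartheta|^2)}}{|\vartheta|^{N}}\,\frac{|\xi_\sigma|^2}{|\vartheta|^2}\,d\vartheta=\frac{2\pi^{d/2}}{\Gamma(d/2)}\,2^{(N-d)/2}\,\Gamma\Big(\frac{N-d+2}2\Big)|\xi_\sigma|^{d-N}.
$$
By the duplication formula, the density is at most
$$
\frac K\sigma\,\pi^{-(N+1)/2}\,\Gamma\Big(\frac{d+1}2\Big)\Gamma\Big(\frac{N-d+2}2\Big)\,|\xi_\sigma|^{d-N}\,|h\eta_\sigma|^{1-d}\,e_{d-1}(hW).
$$
By Stirling's formula and (5), this is at most
$$
K^C\,\frac{\Gamma(N/2)}{2\pi^{N/2}|m|^{N-1}}\;\pi_h\,\det(I+hW),\qquad \pi_h=\frac{e_{d-1}(hW)}{\det(I+hW)}\le1 .
$$
The map $\xi_\sigma\mapsto m$ is a diffeomorphism with Jacobian $\det(I+hW)$. Integrating in polar coordinates for $m$, the probability that (5) holds and $m/|m|\notin\mathcal A_h$ is at most $K^C\alpha$.

If $W$ is constant, then $\pi_h$ is the probability that a sum of $N$ independent Bernoulli variables, with total mean $\operatorname{tr}\{hW(I+hW)^{-1}\}$, equals $d-1$. When the trace condition fails, Hoeffding's inequality gives $\pi_h\le e^{-\sqrt N}$. In that case (5) has probability at most $K^Ce^{-\sqrt N}$.

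A union bound over the grid completes the proof. ∎

## Appendix C: Properties of the Design and of the Solution

The space $\mathcal V$ is unchanged by invertible linear maps of the covariates. We may therefore assume that $\Sigma=I$ and that $y_i$ depends only on $x_{i1}$. The matrix with rows $(2y_i-1)x_i^T$ is then $[v,G]$, where $G$ is standard Gaussian and independent of $v$. The $v_i$ are i.i.d. with density at most 1, and $|v_i|=|x_{i1}|$.

Thus $\mathcal V=\operatorname{span}(v)\oplus\mathcal U$, where, given $v$, the space $\mathcal U$ is a uniform $(p-1)$-dimensional subspace of $v^\perp$. We write $z=\xi+\rho v$ with $\xi\in\mathcal U$.

Let $\mathcal M$ be the set of vectors whose entries are a monotone function of the $v_i$, in either direction. Let $\Omega_0$ be the event that
$$
\tfrac12\le\|v\|\le2,\quad\|v\|_\infty\le L,\quad|\bar v|\ge n^{-12},\quad P_n(v_i\in I)\le|I|+n^{-1/4}\ \text{ for all intervals } I, \tag{6}
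$$
and
$$
\|s-x\|_1\ge c\|s\|\quad\text{for all } s\in\mathcal U\cup\mathcal V^\perp\text{ and } x\in\mathcal M. \tag{7}
$$

**Lemma 2.** *For small $c$, $P(\Omega_0^c)\le3n^{-11}$. On $\Omega_0$, we have $\|u\|\lesssim1$, and $\|z\|\lesssim\|z-a\|_1$ for all $z\in\mathcal V$ and $a\in\mathbb R$.*

*Proof.* Since $n\bar v$ has density at most 1, the condition on $\bar v$ fails with probability at most $2n^{-11}$. The other conditions in (6) fail with superpolynomially small probability, by Gaussian tail bounds and the Dvoretzky-Kiefer-Wolfowitz inequality.

For (7) we use the escape theorem of Gordon (1988). It states that a uniform subspace of codimension $k$ meets a closed subset of the unit sphere of Gaussian width $\mathsf w<k/\sqrt{k+1}$ with probability at most $3.5\exp\{-(k/\sqrt{k+1}-\mathsf w)^2/18\}$. Both $\mathcal U$ and $\mathcal V^\perp$ are uniform in $v^\perp$, with codimension at least $\kappa n-1$.

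Suppose $\|s\|=1$ and $\|s-x\|_1\le c$ for some $x\in\mathcal M$. Let $x'\in\mathcal M$ be $x$ clipped at $\pm1/c$. Comparison with the clipped version of $s$ gives $\|s-x'\|_1\le2c$, $\|s-x'\|\le3$ and $\|x'\|\le4$. For a standard Gaussian vector $g$ and any $t>0$,
$$
\langle g,s\rangle\le\langle g,x'\rangle+2ct+3\Big\{\frac1n\sum_i(|g_i|-t)_+^2\Big\}^{1/2}.
$$
The projection of $g$ on the cone of nondecreasing sequences has expected squared length $\sum_{i\le n}1/i$ (Amelunxen et al., 2014). So the supremum of the first term has expectation $o(1)$. Taking $t$ large and then $c$ small makes the width of the set of directions of such $s$ less than $\sqrt{\kappa n}/2$. Hence (7) fails with probability $e^{-\Omega(n)}$.

Since $a-\rho v\in\mathcal M$, (7) gives $\|\xi\|\lesssim\|z-a\|_1$. By (6), $|\rho|\lesssim\|\rho v-a\|_1\le\|z-a\|_1+\|\xi\|$. This proves the bound on $\|z\|$. Finally, (7) with $s=\Pi_{\mathcal V^\perp}\mathbf 1$ and $x=\mathbf 1$ gives $\|\Pi_{\mathcal V}\mathbf 1\|\gtrsim1$, and $\|u\|=1/\|\Pi_{\mathcal V}\mathbf 1\|$. ∎

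**Lemma 3.** *On $\Omega_0$, the solution of (1) satisfies*
$$
\|z\|\asymp\|\xi\|\asymp A,\qquad0<\|q\|\asymp\|\theta-B\|\lesssim\min(B,1-B).
$$

*Proof.* By Lemma 2, $z$ is not constant, so neither is $\theta$. By (7), $\|q\|\lesssim\|\theta-a'\|_1$ for every constant $a'$. Taking $a'=0,1,B$ and using $\|\theta-B\|\le\|q\|$ proves the second claim. It also gives $\|\theta-B\|\lesssim\|\theta-B\|_1$.

By (2), $\langle\theta-B,z\rangle=A\langle\theta-B,u\rangle$. The vectors $-\theta$ and $z$ are similarly ordered. If $F_1,F_2$ are their empirical distribution functions, Hoeffding's covariance identity gives
$$
|\langle\theta-B,z\rangle|=\iint\{\min(F_1,F_2)-F_1F_2\}\ge\int F_1(1-F_1)\int F_2(1-F_2)\ge\tfrac14\|\theta-B\|_1\|z-A\|_1 .
$$
Hence $\|z-A\|_1\lesssim A$, and Lemma 2 gives $A\le\|z\|\lesssim A$.

It remains to show $\|\xi\|\gtrsim|\rho|$. Suppose $\|\xi\|\le s^3|\rho|$ for a small constant $s$. Then $P_n(|\xi_i|>s^2|\rho|)\le s^2$. Each set $\{i:q_i>t\}$ has the form $\{i:z_i<t'\}$. By (6), it differs from $\{i:\rho v_i<t'\}$ in a fraction $O(s^2)$ of the indices.

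Let $x\in\mathcal M$ be the rearrangement of $q$ that is nonincreasing in $\rho v_i$. The set $\{x_i>t\}$ is an initial segment in this order, and has the same size as $\{q_i>t\}$. So these two sets also differ in a fraction $O(s^2)$. By Chebyshev's inequality, that fraction is at most $2\|q\|^2/t^2$ as well. Integrating over $t$ gives $\|q-x\|_1\lesssim s\|q\|$, which contradicts (7) for small $s$. ∎

Let $\zeta_B=\Theta_\mu^{-1}(B)$. Since $\bar\theta=B$, this number lies between the smallest and largest $\zeta_i$. By Lemma 3, on $\Omega_0$,
$$
\max_i|\zeta_i-\zeta_B|\lesssim R\sqrt n. \tag{8}
$$

**Reduction to Proposition 1.** Fix $A,B,\mu$ as in Theorem 2, and condition on a $v$ satisfying (6). For $\xi\in v^\perp$, put
$$
z=\xi+\frac{A-\bar\xi}{\bar v}\,v,\qquad\Phi(\xi)=\min_b\{f_\mu(z-b)-Bb\}.
$$
Problem (1) is the minimization of $\Phi$ over $\mathcal U$. In the inner product $\langle\cdot,\cdot\rangle$ we have $\nabla\Phi=-q$, where $q=\theta-a$ and $a$ is chosen so that $q\perp v$. This gradient is nonzero at $\xi=0$, because $v$ is not constant.

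For the analysis only, replace $w_\mu(s)$ in the definition of $\Phi$ by $w_\mu(\min(|s|,\delta^{-3}))$. Since $|\zeta_B|\lesssim\delta^{-2}$, (8) shows that the solution is unchanged on $\Omega_0$. The Hessian of $\Phi$ is the form $\min_{b'}\langle z'-b',w(z'-b')\rangle$, where $z'=\xi'-\bar\xi'v/\bar v$ has mean zero. Its eigenvalues now lie in $[K^{-1},K]$ with $K=e^{CL}$.

Call the solution *regular* if $\|\zeta\|_\infty<\delta^{-3}$ and the following hold.

- **(R1)** $\|z\|\le CA$, $\ \|z\|_\infty\le CLA$, and $\|q\|_\infty\le CL\|q\|$.
- **(R2)** $P_n(|v_i-a_1z_i-a_2|\le c)\le\kappa/4$ for all $a_1,a_2\in\mathbb R$.
- **(R3)** $P_n(|\theta_i-B|\le cL^{-2}\|q\|)\le\kappa/4$.

Given $v$, regularity is a property of $\xi$ alone.

**Lemma 4.** *The probability that $\Omega_0$ holds and the solution is not regular is at most $e^{-cL^2}$.*

*Proof.* Let $g$ be uniform on $\{g\in v^\perp:\|g\|=1\}$. With probability at least $1-e^{-cL^2}$, we have $\|g\|_\infty\lesssim L$ and
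$$
P_n(v_i\in I,\ a'v_i+g_i\in I')\le|I'|\,P_n(v_i\in I)+o(1) \tag{9}
$$
for all $a'\in\mathbb R$ and all intervals $I,I'$. Indeed, for a standard Gaussian vector, (9) follows from the Vapnik-Chervonenkis inequality. Projecting that vector on $v^\perp$ and normalizing changes each entry by $O(L^2/\sqrt n)$, with the stated probability. Both properties survive a further perturbation of $\|\cdot\|$-norm $1/(n-1)$.

Proposition 1(b) and Lemma 3 therefore give, outside an event of the stated probability, an $h>0$ and a vector $g$ with these two properties such that
$$
z-hq=\rho v+\tau g,\qquad\tau\asymp h\|q\|\asymp A,\qquad|\rho|\lesssim A. \tag{10}
$$

*Property (R1).* By (10), $z_i-hq_i=O(LA)$ for all $i$. At the largest $z_i$ we have $q_i\le\bar q$, and at the smallest we have $q_i\ge\bar q$. Since $h|\bar q|\lesssim A$, it follows that $\|z\|_\infty\lesssim LA$. Then $h\|q\|_\infty\lesssim LA\asymp Lh\|q\|$.

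*Property (R2).* The number $m_i=(z_i-hq_i)/\tau$ is a strictly increasing function of $z_i$. So $a_1z_i+a_2$ is a monotone function of $m_i$. All but a fraction $O(M^{-2})$ of the points $(m_i,v_i)$ lie in $[-M,M]^2$. Tile this square with cells of side $c$. The points within vertical distance $c$ of a monotone curve occupy $O(M/c)$ cells. By (6) and (9), each cell holds a fraction at most $c^2+o(1)$. The total is $O(M^{-2}+Mc)+o(1)$. Choose $M$ large and then $c$ small.

*Property (R3).* Regard $w$ as a function of $\theta$. Lemma 1 gives $|d\log w/d\theta|\lesssim L/\min(\theta,1-\theta)$. By Lemma 3, for small $c'$ the weight is therefore within a factor 2 of $w_\mu(\zeta_B)$ whenever $|\theta-B|\le c'\|q\|/L$.

Some $\theta_i$ lies outside this range, because $\|\theta-B\|\asymp\|q\|$. Also $|\zeta_i-\zeta_B|\lesssim LA$ by (R1). Hence $w_\mu(\zeta_B)\gtrsim\|q\|/(L^2A)$.

Consequently $|\theta_i-B|\le cL^{-2}\|q\|$ implies $|\zeta_i-\zeta_B|\lesssim cA$ and $h|\theta_i-B|\lesssim cA$. This places $m_i$ in a fixed interval of length $O(c)$. Now apply (9) with $I=\mathbb R$. ∎

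## Appendix D: Proof of Theorem 2

Dots denote derivatives in $t=\log\mu$, and $w_i,r_i$ are the quantities of Lemma 1 evaluated at $\zeta_i$. Differentiating (2) gives
$$
\dot\theta=-w\dot\zeta+r,\qquad\dot z\in\mathcal V,\qquad\dot q\perp\mathcal V,\qquad\mathbf 1\cdot\dot z=\mathbf 1\cdot\dot\theta=0. \tag{11}
$$
In particular $\dot\zeta\cdot\dot\theta=0$.

Given $v$, this linear system defines $\dot\zeta$ as a function of $(\xi,\mathcal U)$. By Lemma 4 and Proposition 1(a), it suffices to prove the bound for a fixed regular $\xi$, with $\mathcal U$ replaced by $\operatorname{span}(\xi)\oplus\mathcal U'$. Here $\mathcal U'$ is a uniform $(p-2)$-dimensional subspace of $\mathcal H=\{v,z,q\}^\perp$. From now on, $v,z,q,w,r$ are nonrandom.

**Step 1: a representation of the derivative.** The vector $\dot\xi$ minimizes over $\mathcal U$ a quadratic with Hessian $\nabla^2\Phi(\xi)$, whose gradient at the minimizer is $-\dot q$. Minimizing first over the coefficient of $\xi$ leaves a quadratic $\Phi'$ on $\mathcal H$, with eigenvalues in $[K^{-1},K]$. Its Hessian agrees with the form $\operatorname{diag}(w)$ on a subspace of codimension at most 3.

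Let $\xi'$ minimize $\Phi'$ over $\mathcal U'$, and put $\eta'=\nabla\Phi'(\xi')$. Then
$$
\xi'\perp\eta',\qquad\dot z-\xi'\in\operatorname{span}(v,z),\qquad\dot q+\eta'\in\operatorname{span}(q).
$$
For $h>0$, define
$$
\lambda_i=\frac{hw_i}{1+hw_i},\qquad\gamma_i=\lambda_i(1-\lambda_i),\qquad\Gamma=\sum_i\gamma_i,\qquad\psi_i=\frac{hr_i}{1+hw_i}.
$$
Sort the indices by decreasing $\gamma_i$ and cut them into consecutive blocks of size $k=\lceil L^2\rceil$. Let $J$ be the first block. Let $\Pi$ be the projection onto $\operatorname{span}(\mathbf 1,v,z,q)$.

For fixed $h$, let $g$ be uniform in $\mathcal H$ with $\|g\|=1$. With probability at least $1-e^{-cL^2}$,
$$
\begin{gathered}
\|g\|_\infty+|\Pi g|+|\Pi(\lambda g)|\lesssim L,\qquad\sum_{i\in J'}g_i^2\ge k/3\ \text{ for every full block } J',\\
\Big|\sum_{i\notin J}(2\lambda_i-1)\psi_ig_i\Big|\lesssim L\Big(\sum_{i\notin J}\psi_i^2\Big)^{1/2}.
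\end{gathered} \tag{12}
$$
These are standard tail bounds for $O(n)$ linear forms and chi-squared variables. They hold with enough slack to survive the perturbation in Proposition 1(b).

Apply that proposition to $\Phi'$. With probability at least $1-e^{-cL^2}$, there are $h>0$, $\tau\ge0$ and $g$ satisfying (12) such that
$$
\xi'+h\eta'=\tau g,\qquad\sum_i\lambda_i=p+o(n). \tag{13}
$$
The second relation follows from the trace condition by eigenvalue interlacing. If $\nabla\Phi'(0)=0$, then (13) holds with $\tau=0$ and a suitable $h$. The rest of the proof is deterministic.

Divide all derivatives, together with $r,\psi,\xi',\eta'$ and $\tau$, by $\sqrt{\mu h}$. In these units Lemma 1 gives $|\psi_i|\lesssim\sqrt{\gamma_i}$. Put $m=\dot\zeta-h\dot\theta$. By (11),
$$
\dot\zeta=(1-\lambda)m+\psi,\qquad-h\dot\theta=\lambda m-\psi. \tag{14}
$$
The quantity in Theorem 2 is therefore at most $\max_i\sqrt{\gamma_i}|m_i|+C$.

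**Step 2: the conditioned directions.** Write $\dot\zeta=\xi'+x$ and $-h\dot\theta=h\eta'+x'$, where
$$
x=c_1+c_2v+c_3\frac zA,\qquad x'=c_4+c_5\frac{\theta-B}{\|q\|},\qquad\dot z=\xi'+c_2v+c_3\frac zA .
$$
Then $m=\tau g+e$ with $e=x+x'$. Put $\chi=(1-\lambda)x'-\lambda x$. By (14),
$$
\xi'-\chi=\tau(1-\lambda)g+\psi,\qquad h\eta'+\chi=\tau\lambda g-\psi .
$$
By (12), the images of both vectors under $\Pi$ have length at most $\Delta:=C(L\tau+\sqrt\Gamma)$.

Define $\mathcal E^2=\sum_i\lambda_ix_i^2+\sum_i(1-\lambda_i)x_i'^2$. Then $|\chi|\le2\mathcal E$, and expanding gives $\mathcal E^2=\chi\cdot x'-\chi\cdot x+x\cdot x'$. The relations $\dot\zeta\cdot\dot\theta=0$ and $\xi'\cdot\eta'=0$ give $x\cdot x'=-\xi'\cdot x'-h\eta'\cdot x$. Hence
$$
\mathcal E^2=(\chi-\xi')\cdot x'-(\chi+h\eta')\cdot x\le\Delta(|x|+|x'|). \tag{15}
$$

We now use the two expansion parameters. Because $\dot z$ and $\dot\theta$ have mean zero,
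$$
\sqrt n\,|c_2\bar v+c_3|\le2\mathcal E+\Delta,\qquad\sqrt n\,|c_4|\le2\mathcal E+\Delta. \tag{16}
$$
By (13), both $\sum\lambda_i$ and $\sum(1-\lambda_i)$ remain at least $\kappa n/2$ after any $\kappa n/4$ indices are deleted. We bound the remaining coefficients in turn.

- Property (R2) gives $\sqrt n|c_2|\lesssim\mathcal E$.
- Then (16) gives $\sqrt n|c_3|\lesssim\mathcal E+\Delta$.
- Since $\sum\lambda_ix_i^2\le\mathcal E^2$, it follows that $\sqrt n|c_1|\lesssim\mathcal E+\Delta$.
- Property (R3) and (16) give $\sqrt n|c_5|\lesssim L^2(\mathcal E+\Delta)$.

Substituting in (15) yields $\mathcal E\lesssim L^2\Delta$. So every coefficient is $O(L^4\Delta/\sqrt n)$. With (6), (R1) and $\Gamma\le n$,
$$
|e|\lesssim L^5\tau+L^4\sqrt\Gamma,\qquad\|e\|_\infty\lesssim L^6\tau/\sqrt n+L^5. \tag{17}
$$

**Step 3: the remaining directions.** Let $s^2=\sum_i\gamma_im_i^2$. Put $\gamma_i'=\min(\gamma_i,\min_{j\in J}\gamma_j)$ and $\Gamma'=\sum_i\gamma_i'\le\Gamma$.

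The weights $\gamma_i'$ are constant on $J$, and those in each full block dominate those in the next block. So (12) gives $\sum_i\gamma_i'g_i^2\ge\Gamma'/6$, and therefore
$$
s^2\ge\sum_i\gamma_i'm_i^2\ge\tau^2\Gamma'/12-\Gamma'\|e\|_\infty^2 .
$$
Since $L^{12}=o(n)$, (17) implies
$$
\tau\sqrt{\Gamma'}\lesssim s+L^5\sqrt{\Gamma'}. \tag{18}
$$

On the other hand, $\dot\zeta\cdot\dot\theta=0$ and (14) give $s^2=|\psi|^2-\sum_i(2\lambda_i-1)\psi_im_i$. The indices in $J$ contribute $O(Ls)$, by Cauchy-Schwarz. For the others, write $m=\tau g+e$ and use (12), (17) and $\sum_{i\notin J}\psi_i^2\lesssim\Gamma'$. Together with (18), this gives
$$
s^2\lesssim\Gamma+Ls+\sqrt{\Gamma'}\,(L^5\tau+L^4\sqrt\Gamma)\lesssim L^5s+L^{10}(1+\Gamma).
$$
Thus $s\lesssim L^5\sqrt{1+\Gamma}$.

If $\Gamma\le k$, then $\sqrt{\gamma_i}|m_i|\le s\lesssim L^6$. If $\Gamma>k$, then $\Gamma'\ge\Gamma-k/4\ge3\Gamma/4$, so (18) gives $\tau\lesssim L^5$. By (12) and (17), $\|m\|_\infty\lesssim L^6$. This proves the bound in both cases. ∎

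## Appendix E: Proof of Theorem 1

There are $O(L^2)$ calls to Algorithm 1, and each makes $O(L^{11})$ updates. It remains to prove the accuracy claims. We first show that a nearly optimal vector of moderate size exists.

**Lemma 5.** *With probability at least $1-5n^{-11}$, either the MLE exists or $\inf_{\mathcal V}f=0$, and some $z^*\in\mathcal V$ satisfies $\|z^*\|\le R$ and $f(z^*)\le\inf_{\mathcal V}f+\varepsilon/e$.*

*Proof.* Let $a_i$ be the rows of $[v,G]$. Let $S\subset\mathbb R^{p-1}$ be the slice of their convex hull on which the first coordinate is zero.

Add one independent vector $s\sim N(0,n^{-24}I)$ to every row of $G$. This translates $S$ by $s$, and changes the law of $G$ by at most $n^{-11}$ in total variation. A convex set in $\mathbb R^d$ has standard Gaussian surface area at most $4d^{1/4}$ (Ball, 1993). Hence
$$
P\{\operatorname{dist}(0,\partial S)\le n^{-24}\}\le n^{-11}+8n^{1/4-12}.
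$$
With the stated probability, then, this distance exceeds $n^{-24}$, all $|v_i|\ge n^{-12}$, and all $|a_i|\le n$.

Suppose $0\in S$. Then both signs occur among the $v_i$. For a unit vector $\beta=(\beta_1,\beta_\perp)$,
$$
\min_ia_i^T\beta\le\min\{-n^{-24}|\beta_\perp|,\ -n^{-12}|\beta_1|+n|\beta_\perp|\}\le-n^{-38}.
$$
So $nf\ge n^{-38}|\beta|$ for every $\beta$. The MLE therefore exists and has norm at most $n^{39}$. Take $z^*$ to be its margin vector.

Suppose $0\notin S$. If all $v_i$ have one sign, the hull is at distance at least $n^{-12}$ from $0$. Otherwise, any point $x$ of the hull can be mixed with a row whose first coordinate has the opposite sign, giving a point of $S$ of norm at most $(1+n^{13})|x|$. In both cases the hull is at distance at least $n^{-38}$ from $0$. So some $\beta$ of norm $n^{38}/\varepsilon$ has all margins at least $1/\varepsilon$. Then $\inf f=0$, and these margins have $f\le e^{-1/\varepsilon}\le\varepsilon/e$. ∎

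**Accuracy of Algorithm 1.** Let $\varrho(t,s)=L^{-2}\sqrt{\mu/w_\mu(s)}$. By Lemma 1,
$$
|\partial_s\varrho|\lesssim1/L,\qquad|\partial_t\log\varrho|\lesssim1. \tag{19}
$$
Along the exact path, put $V(t)=\max_i|\dot\zeta_i|/\varrho(t,\zeta_i)$. By (11), $\sum_iw_i\dot\zeta_i^2\le\sum_ir_i^2/w_i\lesssim n\mu$. So $V\lesssim L^2\sqrt n$ always.

The pairs $(A,B)$ that Algorithm 2 could request form a nonrandom set of size $e^{O(L)}$. Apply Theorem 2, Fubini's theorem, Markov's inequality and a union bound. With probability at least $1-4n^{-11}$, the event $\Omega_0$ holds and, for every such pair, $V\lesssim L^8$ outside a set of $t$ of measure $n^{-2}$. We work on this event.

Each step in $t$ has length at most $L^{-9}$, so $\int V\,dt\lesssim1/L$ over one step. By (19), during one step $\varrho(t,\zeta_i)$ changes by a factor $1+O(1/L)$, and $\zeta_i$ moves by $O(\varrho/L)$.

We claim that before each step, every coordinate of the iterate is within $\varrho/4$ of the exact solution. Initially this follows from (8), since the error is $O(R\sqrt n)$ while $\varrho\ge e^{50L}/L^2$.

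If the claim holds before a step, then the next exact solution lies in the intervals $[\zeta_i-\varrho_i,\zeta_i+\varrho_i]$. It therefore also solves the problem defined by the functions $\tilde\Theta_i$. By (19), $-\tilde\Theta_i'=\omega_i\{1+O(1/L)\}$ everywhere. Each update is a projected gradient step in the metric $\operatorname{diag}(2\omega_i)$, so it contracts the error in that metric by a factor at most $2/3$.

Since $\omega_i\propto\varrho_i^{-2}$, the norm $\{\sum_i(\text{error}_i/\varrho_i)^2\}^{1/2}$ falls from at most $\sqrt n$ to at most $n^{-0.3}$. This proves the claim.

At $\mu=\delta$, the objective (1) is consequently within $n^{-1}\sum_i\omega_i\,\text{error}_i^2\le\delta$ of its minimum. At this value of $\mu$ we also have $|\zeta_B|\lesssim L$ and $\varrho(t,s)\lesssim1+|s|$. By (8), the output satisfies $|b|+\|z\|_\infty\lesssim e^{41L}$.

**The search over $B$.** Let $F(A)=\inf\{f_\delta(z):z\in\mathcal V,\ \bar z=A\}$. Since $b=0$ is allowed in (1), every output of Algorithm 1 satisfies
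$$
f_\delta(z-b)\le F(A)+Bb+\delta .
$$
There are three cases.

- If $B=\delta$ and $b\ge0$, use $f_\delta(z)\le f_\delta(z-b)$.
- If $B=1-\delta$ and $b\le0$, use $f_\delta(z)\le f_\delta(z-b)-b$.
- Otherwise, average the inequality over the two final runs and use convexity. The terms $Bb$ average to at most $\delta\max|b|$.

In every case, $F(A)\le f_\delta(z(A))\le F(A)+\varepsilon'$ with $\varepsilon'=Ce^{-59L}$.

**The search over $A$.** The function $F$ is convex, and it is Lipschitz with constant $\|u\|_1\lesssim1$. By convexity, discarding an outer third raises its minimum over the current interval by at most $2\varepsilon'$. Also $|f-f_\delta|\lesssim\varepsilon'$ at every computed $z(A)$. After $O(L)$ rounds, the output therefore satisfies
$$
f(z)\le\min_{[\varepsilon,R]}F+O(L\varepsilon').
$$

Take $z^*$ from Lemma 5. If $\bar z^*\ge\varepsilon$, the right side is at most $f(z^*)+\delta R+O(L\varepsilon')\le f(z^*)+\varepsilon/2$. If $\bar z^*<\varepsilon$, then $\varphi(s)\ge\log2-s/2$ gives $f(z)\le f(0)\le f(z^*)+\varepsilon/2$. Hence $f(z)\le\inf f+\varepsilon$, with failure probability at most $9n^{-11}\le n^{-10}$.

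Finally, let $\varepsilon\le1/(2n)$. If the MLE does not exist, then $\inf f=0$, so $\sum_i\varphi(z_i)\le1/2<\log2$ and every $z_i$ is positive. Conversely, a separating vector rules out an MLE. ∎

## References

Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* 71, 1–10.

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3, 224–294.

Anstreicher, K. M., Ji, J., Potra, F. A. and Ye, Y. (1999). Probabilistic analysis of an infeasible-interior-point algorithm for linear programming. *Mathematics of Operations Research* 24, 176–192.

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete and Computational Geometry* 10, 411–420.

Bubeck, S., Cohen, M. B., Lee, Y. T. and Li, Y. (2018). An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. *ACM Symposium on Theory of Computing*.

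Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics* 48, 27–42.

Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A. and Tian, K. (2020). Acceleration with a ball optimization oracle. *Advances in Neural Information Processing Systems* 33.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* 14, 326–334.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* 110, 14557–14562.

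Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Mathematics* 1317, 84–106.

Henderson, N. C. and Ouyang, Z. (2023). Parameter-expanded ECME algorithms for logistic and penalized logistic regression. arXiv:2304.03904.

Jaakkola, T. S. and Jordan, M. I. (2000). Bayesian parameter estimation via variational methods. *Statistics and Computing* 10, 25–37.

Liu, C., Rubin, D. B. and Wu, Y. N. (1998). Parameter expansion to accelerate EM: the PX-EM algorithm. *Biometrika* 85, 755–770.

Maillard, A., Ben Arous, G. and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. *Mathematical and Scientific Machine Learning*, PMLR 107.

Mizuno, S., Todd, M. J. and Ye, Y. (1993). On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research* 18, 964–981.

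Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Schölkopf, B., Smola, A. J., Williamson, R. C. and Bartlett, P. L. (2000). New support vector algorithms. *Neural Computation* 12, 1207–1245.

Scott, J. G. and Sun, L. (2013). Expectation-maximization for logistic regression. arXiv:1306.0040.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences* 116, 14516–14525.
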